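# A Sum Rule for Depth in Linear Graph Convolution: Which Error Curves Homophily Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a graph convolution is not monotone in depth, and experiments suggest that its shape depends on homophily. We determine this dependence, up to an absolute constant, for linear graph convolution with two classes, a fixed linear head and even depths. Let $h$ be the homophily measured by the aggregation operator, and let $\Delta$ be of the order of $h(1-h)$ plus the feature noise left after one layer. On every graph, the error curve is uniformly within $\Delta$ of a curve $c$ with $\sum_\ell|c_\ell-c_{\ell-2}|/\ell\le\Delta$. Conversely, every finite curve in $[0,1/2]$ that obeys this sum rule with a small multiple of $h(1-h)$ in place of $\Delta$ is realized, to any accuracy, by a dense contextual stochastic block model of homophily $h$. When the residual noise vanishes, the largest number of constant-size swings of the error up to depth $L$ is therefore of order $h(1-h)L$. For small $\Delta$, Wasserstein distances between normalized scores of large node sets swing only $O(\sqrt{\Delta L})$ times. With Gaussian noise of fixed variance, the largest number of swings on $N$ nodes, over all even depths, is $\Theta(\log^2N)$.

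## 1 INTRODUCTION

Choosing the depth of a graph neural network (GNN) involves a trade-off. Aggregation concentrates the features within each class, and it also draws the classes together. In particular random graph models, the two effects balance at an intermediate depth (Keriven, 2022; Wu et al., 2023).

Park et al. (2026) express this trade-off on a fixed graph through Wasserstein distances. In their experiments with Simple Graph Convolution (SGC), the generalization error falls and then rises on a homophilic graph, whereas it falls at large depth on a heterophilic one. They suggest choosing the depth according to the homophily ratio. Their analysis shows that a non-monotone curve is possible, but leaves a basic question open: *which curves can occur at a given level of homophily?*

We answer this question for two-class linear graph convolution with a fixed linear head at even depths. Homophily sets a budget of order $h(1-h)$, to which the residual feature noise is added. Outside a small set of nodes, changing the error by $\varepsilon$ at depth $\ell$ spends $\varepsilon/\ell$ of the budget. No graph can overspend (Theorem 4.1). Up to an absolute constant, every finite curve in $[0,1/2]$ within the budget occurs to any accuracy (Theorem 5.1). Homophily thus limits how often the error can turn, but does not determine the best depth.

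We then count the turns. We obtain matching bounds in terms of depth, including for a threshold retrained at every depth when the classes are balanced. We also obtain matching bounds in terms of graph size under Gaussian noise. Finally, we show that normalized Wasserstein distances obey a stricter law than the error does. The necessity proofs treat depth as a complex variable, and the converse builds a graph from the prescribed zeros of an entire function.

## 2 RELATED WORK

**Depth in random graph models** Keriven (2022) proves that finite smoothing can help before oversmoothing sets in. Wu et al. (2023) locate the balance between mixing and denoising in sufficiently dense contextual stochastic block models (CSBMs). Duranthon & Zdeborová (2025) study deep convolution on CSBMs by statistical physics, and Baranwal (2026) proves a Kesten–Stigum dichotomy for the value of depth on sparse CSBMs. These works analyze particular models. We describe the set of curves over all graphs.

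**Homophily and oversmoothing** Oono & Suzuki (2020) and Cai & Wang (2020) prove exponential contraction of features, and Park et al. (2026) give a Wasserstein version. Luan et al. (2023) identify intermediate homophily as the difficult regime. Rubin et al. (2025) relate signal-to-noise ratios to higher-order homophily. These results do not bound how often predictions change with depth.

**Prescribed curves and analytic tools** Curves can be prescribed for GMRES residuals (Greenbaum et al., 1996) and for regression risk as a function of dimension (Chen et al., 2021). Our Lemma A.1 is the classical Blaschke factor argument behind the Müntz–Szász theorem (Rudin, 1987, Chapter 15). Our converse uses sinc products, as in Ingham (1934), and Jacobi matrices. Proposition 6.3 uses a log-convexity argument familiar from annealing schedules (Štefankovič et al., 2009). Our contribution is the sum rule on graphs and the construction that matches it.

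## 3 PRELIMINARIES

**Linear graph convolution** Consider an undirected simple graph on $N$ nodes with adjacency matrix $\mathbf A$. Put $\tilde{\mathbf A}=\mathbf A+\mathbf I$, with degrees $\tilde d_v$ and degree matrix $\tilde{\mathbf D}$. We allow two choices of aggregation operator $\mathbf M$ and node distribution $\mu$:

1. SGC (Wu et al., 2019), where $\mathbf M=\hat{\mathbf A}=\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2}$ and $\mu$ is uniform.
2. Mean aggregation, where $\mathbf M=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$ and $\mu_v\propto\tilde d_v$.

In both cases $\mathbf M$ is a self-adjoint contraction of $L^2(\mu)$, whose inner product and norm we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Error curves** The labels are $\mathbf y\in\{\pm1\}^N$. A fixed linear head $\mathbf w$ turns the feature matrix into a score vector $\mathbf s=\mathbf X\mathbf w$. Node $v$ is *correct* at depth $\ell$ if $y_v(\mathbf M^\ell\mathbf s)_v>0$, and $R_\ell$ is the $\mu$-mass of the incorrect nodes. We follow even depths, because a dominant negative eigenvalue makes predictions alternate forever.

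For uniform $\mu$, this curve approximates the transductive test error. On a random test set of size $u$, Hoeffding's inequality puts the test error within $\sqrt{\log(L/\delta)/(2u)}$ of $R_\ell$ for all even $2\le\ell\le L$, with probability at least $1-\delta$.

**Retrained heads** Rank the nodes by $\mathbf M^\ell\mathbf s$, breaking ties by index. Let $R^{(k)}_\ell$ be the least error of a labeling that changes at most $k$ times along this ranking. For distinct scores, $k=1$ gives the best affine head on the score, and general $k$ covers all heads with at most $k$ sign changes.

**Homophily and residual noise** Define

$$h:=\frac{1+\langle\mathbf y,\mathbf M\mathbf y\rangle}{2},\qquad \nu:=\|\mathbf M(\mathbf s-\mathbf y)\|^2,\qquad \Delta:=5h(1-h)+2\nu .$$

For mean aggregation, and for SGC on regular graphs, $h$ is the edge homophily ratio with self-loops included. For SGC in general, $1-h=\mathbf y^\top(\mathbf I-\hat{\mathbf A})\mathbf y/(2N)$ is the normalized Dirichlet energy of the labels.

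By *Gaussian features* we mean $\mathbf s=\mathbf y+\sigma\boldsymbol\xi$, where $\boldsymbol\xi$ has independent standard normal entries. In that case $\mathbb E\nu\le\sigma^2/\min_v\tilde d_v$.

## 4 A SUM RULE FOR DEPTH

**Setup** An even depth $\ell\ge4$ is a *flip* of node $v$ if $v$ is correct at exactly one of the depths $\ell-2$ and $\ell$. Let $\mathcal F_v$ be the set of flips of $v$. The *cost* of a curve $e=(e_2,e_4,\dots,e_L)$ is

$$\mathcal V(e):=\min_{c:\;c_0=0}\Big\{\max_{\ell}|e_\ell-c_\ell|+\sum_{\ell}\frac{|c_\ell-c_{\ell-2}|}{\ell}\Big\},$$

where $\ell$ ranges over $2,4,\dots,L$.

### 4.1 THEORETICAL ANALYSIS

---

**Theorem 4.1** (Depth sum rule). *For every graph, every binary labeling and every score vector,*

$$\sum_{v\text{ correct at depth }2}\mu_v\prod_{\ell\in\mathcal F_v}\Big(1-\frac2\ell\Big)^2\;\ge\;(2h-1)^2-\nu. \tag{1}$$

*Consequently, $\mathcal V(R_2,R_4,\dots,R_L)\le\Delta$ for every even $L$.*

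---

The proof is in Appendix A.1. Three features of Theorem 4.1 matter: 1) it does not involve the graph size, the spectral gap or $L$; 2) all depths share one budget, so early changes in the error leave less for later ones; and 3) it is symmetric under $h\mapsto1-h$ and says nothing at $h=1/2$.

On sparse graphs with noisy features, $\nu$ need not be small. The following version replaces $\nu$ by a margin at a reference depth.

---

**Theorem 4.2** (Margin form of the sum rule). *For every graph, score vector, even $\ell_0\ge2$ and $\gamma>0$,*

$$\sum_{v:\;|(\mathbf M^{\ell_0}\mathbf s)_v|\ge\gamma}\mu_v\sum_{\ell\in\mathcal F_v,\ \ell>\ell_0}\frac1\ell\;\le\;\frac{\log(1+\|\mathbf s\|^2/\gamma^2)}{4\ell_0}. \tag{2}$$

*For Gaussian features with any $\sigma$, and $\gamma\le1/4$, the omitted nodes have expected mass at most $8h(1-h)\ell_0+2\gamma$.*

---

When $h(1-h)$ is small, take $\ell_0$ to be a small multiple of $1/(h(1-h))$. Beyond this depth, most nodes again share a budget of order $h(1-h)$, and the noise level enters only through a logarithm.

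## 5 REALIZING EVERY ADMISSIBLE CURVE

We now show that, up to a constant, homophily imposes no further constraint.

---

**Theorem 5.1** (Converse of the sum rule). *There is an absolute constant $C\ge1$ with the following property. Let $e_2,e_4,\dots,e_L\in[0,1/2]$, and let $h_0\in[0,1]$ satisfy*

$$\min\{h_0,1-h_0\}\ge\min\{C\,\mathcal V(e),\,1/2\}.$$

*For every $\varepsilon>0$ there is a dense stochastic block model, with finitely many blocks and balanced classes, such that the following holds. For Gaussian features with any fixed $\sigma\ge0$, with probability tending to one as the even number $N$ tends to infinity, the graph is connected and*

$$|h-h_0|\le\varepsilon,\qquad \nu\le\varepsilon,\qquad \max_{\ell=2,4,\dots,L}|R_\ell-e_\ell|\le\varepsilon .$$

*If $\max_\ell e_\ell\le1/3$, the last inequality also holds for the retrained error $R^{(1)}_\ell$.*

---

The proof is in Appendix A.2. The constant does not depend on $L$ or $\varepsilon$. Since $\mathcal V$ is 1-Lipschitz in the maximum norm, Theorems 4.1 and 5.1 combine into a characterization.

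**Corollary 5.2** (Homophily required by a curve). *For $e\in[0,1/2]^{L/2}$, let $\eta(e)$ be the infimum of $\liminf h(1-h)$ over all sequences of instances with $\nu\to0$ and $(R_2,\dots,R_L)\to e$. Then*

$$\mathcal V(e)/5\le\eta(e)\le C\,\mathcal V(e).$$

At $h=1/2$, every finite curve in $[0,1/2]$ can be approximated. At any $h\in(0,1)$, any even depth $\ell^*\le L$ can be the unique best among $2,4,\dots,L$. To see this, take $e_{\ell^*}=0$ and $e_\ell=\min\{h,1-h\}/C$ elsewhere. For vanishing $\nu$, this advantage has the largest possible order, because (1) gives $R_2\le\Delta$.

## 6 COUNTING DEPTH-INDUCED TRADE-OFFS

An *$\varepsilon$-swing* of a curve is an interval $[a,b]$ with even endpoints $2\le a<b$ at which the values differ by at least $\varepsilon$. We always count swings with disjoint interiors. A U-shaped error curve has $O(1/\varepsilon)$ of them.

### 6.1 THEORETICAL ANALYSIS

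**Theorem 6.1** (Swings up to a given depth).

*(a) On every graph, $R$ has at most $2\Delta L/\varepsilon$ swings of size $\varepsilon$ up to depth $L$. If $\Delta\le\varepsilon/2$, their right endpoints satisfy $\sum_i1/b_i\le2\Delta/\varepsilon$. For SGC with balanced classes, both statements hold for $R^{(k)}$ with $\varepsilon^2/k^2$ in place of $\varepsilon$ in the bounds and in the hypothesis.*

*(b) For all $h_0\in(0,1)$ and even $L$, there are balanced instances, with $h$ arbitrarily close to $h_0$ and $\nu$ arbitrarily small, on which $R$ and $R^{(1)}$ each have at least $\lfloor h_0(1-h_0)L/C\rfloor$ swings of size $1/4$ up to depth $L$.*

The size of the graph gives a second limit, which holds at every level of homophily.

**Theorem 6.2** (Swings on a graph of given size). *Consider Gaussian features with fixed $\sigma>0$ and the fixed head.*

*(a) For every labeled graph on $N$ nodes, with probability $1-o(1)$,*

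$$\sum_{\ell=2,4,\dots}|R_{\ell+2}-R_\ell|=O(\log^2N).$$

*(b) For large even $N$, there is a block model on $N$ nodes in which, with probability $1-o(1)$, $R$ has $\Omega(\log^2N)$ swings of size $2/5$.*

The proofs are in Appendices A.3 and A.4.

### 6.2 CONNECTIONS TO TRANSPORT AND OVERSMOOTHING MEASURES

Park et al. (2026) measure concentration and separation by Wasserstein distances between the features of node sets. To remove the overall contraction, put $\mathbf z_\ell=\mathbf M^\ell\mathbf s/\|\mathbf M^\ell\mathbf s\|$. For node sets $\mathcal S,\mathcal T$, let $W_\ell$ be the 1-Wasserstein distance between the laws of $\mathbf z_\ell$ under $\mu$ conditioned on $\mathcal S$ and on $\mathcal T$.

**Proposition 6.3** (Square-root law for transport). *If $\Delta\le1/2$ and $\mu(\mathcal S),\mu(\mathcal T)\ge\alpha$, then*

$$\sum_{\ell=2,4,\dots}(W_{\ell+2}-W_\ell)^2\le8\Delta/\alpha .$$

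*Hence $W$ has at most $2\varepsilon^{-1}\sqrt{\Delta L/\alpha}$ swings of size $\varepsilon$ up to depth $L$.*

The proof is in Appendix A.5. On the graphs of Theorem 6.1(b), with $\Delta\le1/2$ and $\Delta L$ large, the error swings about $\Delta L$ times. Each normalized concentration or separation distance swings only $O(\sqrt{\Delta L})$ times. These distances alone therefore cannot follow the error on all graphs, even though they use class information. The generalization bound of Park et al. also contains a classifier-dependent factor, which Proposition 6.3 does not constrain.

## 7 CONCLUSION

For two-class linear graph convolution with a fixed head and vanishing residual noise, one weighted variation norm describes the possible even-depth error curves at a given homophily, up to an absolute constant. A single trade-off between mixing and denoising is therefore a property of particular graph models, and homophily alone does not imply it.

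The sum rule holds on every graph, while the converse is a worst-case construction. It uses large dense graphs and very small scores, and we have not optimized its constant. Nonlinear message passing and heads retrained on multidimensional features are outside our results.

## A PROOFS

### A.1 PROOF OF THE SUM RULES

For $x>0$, let $\omega_x(dt)=x\,dt/(\pi(x^2+t^2))$, a probability measure on $\mathbb R$.

**Lemma A.1.** *Let $F(z)=\sum_ia_i\lambda_i^z$ be a finite sum with $a_i\in\mathbb R$ and $\lambda_i\in(0,1]$. Let $(b_j-2,b_j)$ be finitely many disjoint intervals with $b_j-2\ge x$. Suppose that, for each $j$, exactly one of $F(b_j-2)$ and $F(b_j)$ is positive. Then*

$$F(x)^2\le\prod_j\Big(\frac{b_j-x}{b_j+x}\Big)^2\int|F(it)|^2\,\omega_x(dt).$$

*Proof.* For small $\epsilon>0$, the function $F-\epsilon$ has strictly opposite signs at the ends of each interval, so it has a zero $t_j\in(b_j-2,b_j)$. Put $B(z)=\prod_j(z-t_j)/(z+t_j)$. The quotient $(F-\epsilon)/B$ is bounded and holomorphic on $\operatorname{Re}z\ge0$, and $|B|=1$ on the imaginary axis. The Poisson formula and Cauchy–Schwarz give

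$$|F(x)-\epsilon|^2\le|B(x)|^2\int|F(it)-\epsilon|^2\,\omega_x(dt).$$

Since $x<t_j<b_j$, we have $|B(x)|\le\prod_j(b_j-x)/(b_j+x)$. Let $\epsilon\to0$. $\square$

Write $\Pi_\lambda$ for the spectral projections of $\mathbf M$, and define

$$\mathbf u(z):=\sum_{\lambda\ne0}|\lambda|^z\,\Pi_\lambda\mathbf s .$$

Then $\mathbf u(\ell)=\mathbf M^\ell\mathbf s$ for even $\ell\ge2$. By orthogonality, $\|\mathbf u(it)\|\le\|\mathbf s\|$ and $\|\mathbf u(1+it)\|=\|\mathbf M\mathbf s\|$. Each coordinate of $\mathbf u$ vanishes identically or has finitely many real zeros, so each $\mathcal F_v$ is finite.

*Proof of Theorem 4.1.* Put $F_v(z)=y_vu_v(1+z)$ and $A_v=\int|F_v(it)|^2\omega_1(dt)$, so that $\sum_v\mu_vA_v=\|\mathbf M\mathbf s\|^2$. Let $B_v=\prod_{\ell\in\mathcal F_v}(1-2/\ell)$ if $v$ is correct at depth 2, and $B_v=0$ otherwise.

For a correct node, Lemma A.1 with $x=1$ and $b_j=\ell-1$ gives $F_v(1)\le B_v\sqrt{A_v}$. For an incorrect node this holds because $F_v(1)\le0$. Hence $B_v^2\ge2F_v(1)-A_v$. Averaging proves (1):

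$$\sum_v\mu_vB_v^2\ge2\langle\mathbf y,\mathbf M^2\mathbf s\rangle-\|\mathbf M\mathbf s\|^2=\|\mathbf M\mathbf y\|^2-\nu\ge(2h-1)^2-\nu. \tag{3}$$

Let $\kappa_v=\min\{1,\sum_{\ell\in\mathcal F_v}1/\ell\}$ if $v$ is correct at depth 2, and $\kappa_v=1$ otherwise. Since $(1-2/\ell)^2\le e^{-4/\ell}$, concavity gives $1-B_v^2\ge(1-e^{-4})\kappa_v$. Therefore

$$\sum_v\mu_v\kappa_v\le\frac{4h(1-h)+\nu}{1-e^{-4}}\le\Delta. \tag{4}$$

Let $c_\ell$ be the mass of the nodes that have $\kappa_v<1$ and are incorrect at depth $\ell$. Then $c_2=0$ and $|R_\ell-c_\ell|\le\mu\{\kappa_v=1\}$. Moreover, $\sum_\ell|c_\ell-c_{\ell-2}|/\ell\le\sum_{\kappa_v<1}\mu_v\kappa_v$. Adding the last two bounds and using (4) gives $\mathcal V(R)\le\Delta$. $\square$

*Proof of Theorem 4.2.* Apply Lemma A.1 to $y_vu_v(z)$ with $x=\ell_0$. Now put $A_v=\int|u_v(it)|^2\omega_{\ell_0}(dt)$, so that $\sum_v\mu_vA_v\le\|\mathbf s\|^2$. For $\ell>\ell_0$ we have $\log\frac{\ell+\ell_0}{\ell-\ell_0}\ge2\ell_0/\ell$. Every retained node therefore satisfies

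$$4\ell_0\sum_{\ell\in\mathcal F_v,\ \ell>\ell_0}\frac1\ell\le\log(1+A_v/\gamma^2).$$

Jensen's inequality gives (2).

For the second claim, the spectral theorem and Jensen's inequality give

$$\|\mathbf y-\mathbf M^{\ell_0}\mathbf y\|^2\le1-\langle\mathbf y,\mathbf M^{\ell_0}\mathbf y\rangle\le1-(2h-1)^{\ell_0}\le2\ell_0h(1-h).$$

Thus the nodes with $|(\mathbf M^{\ell_0}\mathbf y)_v|<1/2$ have mass at most $8\ell_0h(1-h)$. At every other node, the score is Gaussian with mean at distance at least $1/4$ from $[-\gamma,\gamma]$. Whatever its variance, its density on that interval is at most $4/\sqrt{2\pi e}<1$. Such a node is omitted with probability at most $2\gamma$. $\square$

### A.2 PROOF OF THE CONVERSE

We first realize one sign pattern by a signed matrix, then turn signed matrices into graphs, and finally combine patterns.

**Lemma A.2** (One sign pattern). *Let $t_1,\dots,t_n>0$, with $n\ge1$ and repetitions allowed. Let $S=\sum_j1/t_j$ and $L\ge1$. There is a finite set of types with positive weights, in which type $0$ has weight $1$ and the total weight is below $5/4$. There is also a matrix $T$, self-adjoint for these weights and with $\|T\|_\infty<1$, such that for $1\le\ell\le L$:*

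1. *$T\mathbf 1\ge1-C_1\min\{1,S\}$ entrywise, where $C_1$ is an absolute constant;*
2. *$(T^\ell\mathbf 1)_i>0$ for every type $i\ne0$;*
3. *$(T^\ell\mathbf 1)_0$ has the sign of $\prod_j(t_j-\ell)$.*

*If $T'$ is constructed from the list with every $t_j$ repeated twice, then $0<(T'^\ell\mathbf 1)_0<|(T^\ell\mathbf 1)_0|$ for all such $\ell\notin\{t_j\}$.*

*Proof.* **Step 1: a nearly uniform density.** Set $a=400S$ and $A=404S$, and define

$$Q(z)=\prod_j\Big(1-\frac{z^2}{t_j^2}\Big)\Big(\frac{\sinh(2z/t_j)}{2z/t_j}\Big)^2,\qquad f(z)=\frac{\sinh az}{az}\,Q(z).$$

The $j$th factor of $Q$ is the two-sided Laplace transform of a finite signed measure on $[-4/t_j,4/t_j]$, namely a triangular density plus three atoms. The factor $\sinh(az)/(az)$ is the transform of the uniform density on $[-a,a]$. Hence

$$f(z)=\int e^{-rz}w(r)\,m(dr),$$

where $m$ is the uniform probability measure on $[-A,A]$, the function $w$ is bounded and real, and $\int w\,dm=f(0)=1$.

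At $z=it_jv$ with $v$ real, the $j$th factor of $Q$ is nonnegative and equals

$$\cos^2v\,\Big(\frac{\sin^2v}{v^2}+\sin^2v\Big)\le\cos^2v\,(1+\sin^2v)\le1.$$

So $|Q|\le1$ on the imaginary axis. By Plancherel's theorem, the density $w/(2A)$ has no larger $L^2(dr)$ norm than the uniform density on $[-a,a]$. This gives $\int w^2dm\le A/a=1.01$.

**Step 2: a tridiagonal matrix.** Put $\lambda(r)=e^{-r-A}\in[e^{-2A},1]$. Let $q_0=1,q_1,\dots,q_L$ be the orthonormal polynomials in $\lambda$ under $m$, and set

$$J_{jk}=\int\lambda q_jq_k\,dm,\qquad w_k=\int wq_k\,dm .$$

The matrix $J$ is symmetric and tridiagonal, and the entries of $J-I$ have modulus at most $\min\{1,2A\}$. We have $w_0=1$, and Bessel's inequality gives $\sum_{k\ge1}w_k^2\le0.01$. For $\ell\le L$, column $0$ of $J^\ell$ lists the coefficients of $\lambda^\ell$ in the basis $(q_k)$. Therefore $(J^\ell w)_0=e^{-A\ell}f(\ell)$.

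**Step 3: weights.** Put $r_0=1$ and $r_j=3|w_j|$ for $j\ge1$. Define $g_k=\max_j3^{-|k-j|}r_j>0$. Then $g_0=1$, neighboring values of $g$ differ by a factor of at most $3$, and

$$\sum_{k\ge1}g_k^2\le\frac18+\frac54\cdot\frac9{100}<\frac14 .$$

Let $K_{jk}=J_{jk}g_k/g_j$ and $u_k=w_k/g_k$. The matrix $K$ is self-adjoint for the weights $g_k^2$. Moreover,

$$u_0=1,\qquad |u_k|\le\tfrac13\ \ (k\ge1),\qquad (K^\ell u)_0=e^{-A\ell}f(\ell),\qquad \|K-I\|_\infty\le\beta:=7\min\{1,2A\}.$$

**Step 4: keeping the other types positive.** Split each $k\ge1$ into two types $(k,\pm)$ of weight $g_k^2/2$, and keep type $0$ with weight $1$. Define a map $E$ by

$$(Ex)_0=x_0,\qquad (Ex)_{(k,\pm)}=\Big(u_k\pm\sqrt{1-u_k^2}\Big)x_k .$$

The two multipliers have mean $u_k$ and mean square $1$. Thus $E$ is an isometry of the weighted spaces, $E^*\mathbf 1=u$, $\|E\|_\infty\le\sqrt2$ and $\|E^*\|_\infty\le1$.

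The orthogonal projection $H=I-EE^*$ vanishes at type $0$ and otherwise consists of symmetric $2\times2$ blocks, so $\|H\|_\infty\le\sqrt2$. At every type other than $0$, we have $H\mathbf 1=\mathbf 1-Eu\ge1-\sqrt2/3>1/2$. Set

$$T=\frac{EKE^*+(1+3\beta)H}{1+6\beta}=\frac{I+E(K-I)E^*+3\beta H}{1+6\beta}.$$

This matrix is self-adjoint. Its numerator differs from $I$ by at most $4\sqrt2\beta<6\beta$ in $\|\cdot\|_\infty$. Hence $\|T\|_\infty<1$ and $T\mathbf 1\ge1-12\beta$, which proves claim 1.

Since $E^*E=I$ and $HE=0$,

$$(1+6\beta)^\ell\,T^\ell\mathbf 1=\mathbf 1+E(K^\ell u-u)+\big((1+3\beta)^\ell-1\big)H\mathbf 1 .$$

At type $0$, the right side equals $e^{-A\ell}f(\ell)$, which proves claim 3. For the other types, put $D=(1+\beta)^\ell-1$. The second term is at least $-\sqrt2D$. The third is at least $3D/2$, because $(1+3\beta)^\ell-1\ge3D$. This proves claim 2.

**Step 5: the doubled list.** Doubling replaces $(a,A,Q)$ by $(2a,2A,Q^2)$ and does not decrease $\beta$. The $j$th factor of $Q(\ell)$ has modulus at most $e^{4\ell/t_j}$, as one checks separately for $\ell\le t_j$ and $\ell>t_j$. Therefore

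$$0<\frac{(T'^\ell\mathbf 1)_0}{|(T^\ell\mathbf 1)_0|}\le e^{-A\ell}\cosh(a\ell)\,|Q(\ell)|<1.\qquad\square$$

**Lemma A.3** (From matrices to graphs). *Let $T$ be self-adjoint for a positive probability vector $p$, with $\|T\|_\infty\le1$. Let $N\ge L$ be even. Put $q=\min_ip_i/2$ and $\tau=q^{-1}\sqrt{\log N/N}$, and assume that $\tau$ is below a small absolute constant. There is a balanced block model, with independent node types $i(v)\sim p$, in which Gaussian features satisfy the following with probability $1-O(1/N)$. For all $v$ and $1\le\ell\le L$,*

$$\tilde d_v=qN(1+O(\tau)),\qquad(\mathbf M(\mathbf s-\mathbf y))_v=O(\sigma\tau),\qquad(\mathbf M^\ell\mathbf s)_v=y_v(T^\ell\mathbf 1)_{i(v)}+O((L+\sigma)\tau).$$

*The implied constants are absolute. If $\|T\|_\infty<1$, all edge probabilities are positive.*

*Proof.* Give each label to half of the nodes, and put $r_i=1-\sum_j|T_{ij}|$. Independently join nodes of types $i,j$ and labels $y,y'$ with probability

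$$q\left(\frac{|T_{ij}|+yy'T_{ij}}{p_j}+\frac{r_ir_j}{\sum_kp_kr_k}\right),$$

omitting the last term if $r=0$. This expression is symmetric and nonnegative, and it is at most $q(2|T_{ij}|+r_i)/p_j\le1$.

For a vector $g$ on types with $\|g\|_\infty\le1$, write $\bar g_v=y_vg_{i(v)}$. Given $i(v)$, the means of $\tilde d_v$ and $(\tilde{\mathbf A}\bar g)_v$ are $qN+O(1)$ and $qN(\overline{Tg})_v+O(1)$. Both are sums of independent variables in $[-1,1]$. By Hoeffding's inequality, with probability $1-O(1/N)$ they deviate by $O(\sqrt{N\log N})$, simultaneously for all $v$ and all $g=T^\ell\mathbf 1$ with $\ell<L$.

On this event $\|\mathbf M-\tilde{\mathbf A}/(qN)\|_\infty=O(\tau)$, so $\|\mathbf M\bar g-\overline{Tg}\|_\infty=O(\tau)$ for these $g$. Every power of $\mathbf M$ is stochastic up to conjugation by $\tilde{\mathbf D}^{1/2}$, so $\|\mathbf M^n\|_\infty\le2$. Telescoping gives $\|\mathbf M^\ell\mathbf y-\overline{T^\ell\mathbf 1}\|_\infty=O(L\tau)$.

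Finally, each $(\mathbf M\boldsymbol\xi)_v$ is Gaussian with variance $O(1/(qN))$. Thus $\|\mathbf M\boldsymbol\xi\|_\infty=O(\tau)$ with probability $1-O(1/N)$, and further layers at most double this bound. $\square$

*Proof of Theorem 5.1.* Write $V(c)=\sum_\ell|c_\ell-c_{\ell-2}|/\ell$, with all curves set to zero at depth $0$. Let $c$ attain $\mathcal V(e)$, and put $\delta=\max_\ell|e_\ell-c_\ell|$. Split $e=e'+e''$ into nonnegative curves as follows.

- If $\delta\le1/30$, take $e'=(c-\delta)_+$. Then $V(e')\le V(c)$ and $e''\le2\delta$.
- Otherwise take $e'=0$. Then $e''\le1/2\le15\delta$.

Decompose each part into its superlevel sets. This gives a finite sum $e=\sum_i\alpha_i\mathbb 1_{B_i}$, with $\alpha_i>0$ and nonempty sets $B_i$ of even depths. Since $V$ is additive over the superlevel sets of $e'$,

$$\sum_i\alpha_i\le\max e+\tfrac1{15},\qquad \sum_i\alpha_i\min\{1,V(\mathbb 1_{B_i})\}\le V(e')+\max e''\le15\,\mathcal V(e). \tag{5}$$

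For each $i$, apply Lemma A.2 to the points $t=\ell-1$ for which $\mathbb 1_{B_i}(\ell)\ne\mathbb 1_{B_i}(\ell-2)$. Here $S\le2V(\mathbb 1_{B_i})$. Multiply the weights by $\alpha_i$. At even depths up to $L$, type $0$ of this component is negative on $B_i$ and positive off $B_i$. All its other types are positive.

If $\max e\le1/3$, also include the component built from the doubled list, scaled by the same $\alpha_i$. In both cases (5) shows that the total mass is below $1$. Assign the remaining mass to one type with matrix $(1)$.

Let $T_0$ be the direct sum and $p$ its weights. The types with $T_0^\ell\mathbf 1<0$ have mass exactly $e_\ell$, and no coordinate of $T_0^\ell\mathbf 1$ vanishes. By claim 1 of Lemma A.2 and (5), for an absolute constant $C\ge1$,

$$\theta:=\sum_ip_i(T_0\mathbf 1)_i\ge1-2C\,\mathcal V(e).$$

The hypothesis now gives $|2h_0-1|\le\theta$ or $h_0=1/2$. In either case, some $\rho$ with $0<|\rho|<1$ satisfies $|\rho\theta-(2h_0-1)|<\varepsilon$. Passing to $T=\rho T_0$ preserves all signs at even depths.

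Apply Lemma A.3 to this fixed $T$ and let $N\to\infty$. The $\mu$-mass of the nodes of type $i$ and a given label tends to $p_i/2$. Hence, in probability, $R_\ell\to e_\ell$, $\nu\to0$ and $2h-1\to\rho\theta$. The edge probabilities are positive constants, so the graph is connected with probability tending to one.

It remains to treat $R^{(1)}_\ell$ when $\max e\le1/3$. The threshold at zero gives $R_\ell^{(1)}\le R_\ell$. For the lower bound, take any $i$ with $\ell\in B_i$, and consider type $0$ in component $i$ and in its doubled version. By Lemma A.2, their nodes form four groups, each of limiting mass $\alpha_i/2$. In increasing order of score, these groups carry the labels $+,-,+,-$.

An increasing rule misclassifies an entire group among the first two, and another among the last two. Summing over $i$, its error is at least $e_\ell-o(1)$. A decreasing rule misclassifies one of the two label groups of each positive type. Its error is at least $(1-e_\ell)/2-o(1)\ge e_\ell-o(1)$. $\square$

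### A.3 PROOF OF THE SWING BOUND IN DEPTH

*Proof of Theorem 6.1.* (a) Suppose $\Delta\le\varepsilon/2$. During an $\varepsilon$-swing $[a_i,b_i]$, nodes of mass at least $\varepsilon$ have a flip in $(a_i,b_i]$. By (4), at least $\varepsilon/2$ of this mass has $\kappa_v<1$. Summing over the swings and using (4) again gives $\sum_i\varepsilon/(2b_i)\le\Delta$. The count follows from $b_i\le L$. If $\Delta>\varepsilon/2$, the stated count exceeds $L$ and holds trivially.

For retrained heads, replace nodes by uniformly weighted pairs $(v,v')$ with $y_v=1$ and $y_{v'}=-1$. Call a pair correct if $v$ ranks above $v'$, and set

$$F_{vv'}(z)=\tfrac12\big(u_v(1+z)-u_{v'}(1+z)\big).$$

Depending on the tie-breaking order, correctness at depth $\ell$ means $F_{vv'}(\ell-1)>0$ or $F_{vv'}(\ell-1)\ge0$. Lemma A.1 applies to $F_{vv'}$ in the first case and to $-F_{vv'}$ in the second. The classes are balanced, so the mean of $F_{vv'}(1)$ is $\langle\mathbf y,\mathbf M^2\mathbf s\rangle$, and the mean of $|F_{vv'}(it)|^2$ is at most $\|\mathbf M\mathbf s\|^2$. Hence (3) and (4) hold for pairs.

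Let $n_\ell(j)$ count the positive labels among the $j$ lowest-ranked nodes at depth $\ell$. For a swing $[a,b]$, put $r=\max_j|n_a(j)-n_b(j)|$. A rule with at most $k$ cuts at fixed ranks changes its error by at most $2kr/N$. An $\varepsilon$-swing of $R^{(k)}$ therefore forces $r\ge\varepsilon N/(2k)$.

At a maximizing $j$, at least $r$ nodes of one class leave the lowest $j$ ranks, and at least $r$ nodes of the other class enter them. So at least $r^2$ pairs change order, which is a fraction at least $\varepsilon^2/k^2$ of all pairs. The first paragraph now applies with this fraction.

(b) Let $n=\lfloor h_0(1-h_0)L/C\rfloor\le L/4$. Take $e_\ell=0$ up to depth $L-2n$, and then let $e$ alternate between $1/3$ and $0$. We have $\mathcal V(e)\le V(e)\le n/L$, so Theorem 5.1 applies. Any accuracy below $1/24$ gives $n$ swings of size $1/4$. $\square$

### A.4 PROOF OF THE SWING BOUND IN GRAPH SIZE

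*Proof of Theorem 6.2.* (a) The self-loops ensure that $\mathbf M^\infty=\lim_\ell\mathbf M^\ell$ exists. For every $x\le\infty$, each row of $\mathbf M^x$ dominates $N^{-1/2}$ times a probability vector, so it has Euclidean norm at least $1/N$. Consequently

$$\Pr\big(|(\mathbf M^x\mathbf s)_v|<N^{-3}\big)\le N^{-2}/\sigma .$$

With probability $1-o(1)$, none of these events occurs for any $v$ when $x=\infty$ or $x$ is a power of two in $[2,N^4]$. We may also assume $\|\mathbf s\|\le N$.

Theorem 4.2 with $\ell_0=x$ and $\gamma=N^{-3}$ bounds the $\mu$-average number of flips in $(x,2x]$ by $\frac12\log(1+N^8)$. Summing over these $x$ bounds the total variation up to depth $N^4$ by $O(\log^2N)$.

On each component, the spectral gap is at least $1/(\text{diameter}\cdot\text{volume})\ge N^{-3}$ (Chung, 1997, Lemma 1.9). The holding probabilities are at least $1/N$, so the least eigenvalue is at least $-1+2/N$. Since $\mu_v\ge N^{-2}$, we get $\|\mathbf M^\ell\mathbf s-\mathbf M^\infty\mathbf s\|_\infty\le N^2e^{-N}<N^{-3}$ for $\ell\ge N^4$ and large $N$. No further flips occur.

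(b) Put $K=(\log N)/30$, $L=2\lceil e^K/2\rceil$, $J=\lceil e^{4K}\rceil$ and $\delta=e^{-6K}$. Use a type $0$ of mass $0.49$, a type $*$ of mass $0.5$, and types $1,\dots,J$ of mass $1/(100J)$ each. Define

$$a_j=\int_{(j-1)/J}^{j/J}\cos\big(K\log\log(1/\lambda)\big)\,d\lambda .$$

Set $T_{**}=1$, $T_{jj}=(j-1)/J$, $T_{0j}=\delta a_j$ and $T_{j0}=49J\delta a_j$, with all other entries zero. This matrix is self-adjoint for the masses, and $\|T\|_\infty\le1$ for large $N$.

The off-diagonal part of $T$ has norm at most $49\delta$. Expand $T^\ell$ in this part and use $T_{00}=0$. For $2\le\ell\le L$,

$$\delta^{-1}(T^\ell\mathbf 1)_0=\sum_ja_jT_{jj}^{\ell-1}+O(\delta L^2)=\int_0^\infty\cos(K\log r)\,e^{-r\ell}\,dr+O(e^{-4K}).$$

The second equality uses the substitution $\lambda=e^{-r}$. Its discretization error is at most $1/J$, because $\lambda^{\ell-1}$ increases from $0$ to $1$.

The integral equals $\operatorname{Re}\big(\Gamma(1+iK)\,\ell^{-1-iK}\big)$, and $|\Gamma(1+iK)|^2=\pi K/\sinh\pi K\ge e^{-\pi K}$. Put $\varphi=\arg\Gamma(1+iK)$. For large $N$, whenever $|\cos(K\log\ell-\varphi)|\ge1/2$, the value $(T^\ell\mathbf 1)_0$ has the sign of this cosine and modulus at least $e^{-9K}$.

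On $[\sqrt L,L]$, the phase advances by at least $K^2/2$, in steps of size $o(1)$ between consecutive even depths. This gives $\Omega(K^2)$ such depths with alternating signs.

In Lemma A.3, the approximation error is $O(e^{5K}\sqrt{\log N/N})=o(e^{-9K})$. With probability $1-o(1)$, the error $R_\ell$ at these depths therefore alternates between at most $0.01+o(1)$ and at least $0.49-o(1)$. $\square$

### A.5 PROOF OF THE SQUARE-ROOT LAW

*Proof of Proposition 6.3.* By (3), $2\langle\mathbf y,\mathbf M^2\mathbf s\rangle-\|\mathbf M\mathbf s\|^2\ge1-\Delta>0$. Thus $\mathbf M\mathbf s\ne0$, and by self-adjointness no $\mathbf M^\ell\mathbf s$ vanishes. Put $r_\ell=\|\mathbf M^{\ell+1}\mathbf s\|^2/\|\mathbf M^\ell\mathbf s\|^2\le1$. Then

$$r_1\ge\frac{\langle\mathbf y,\mathbf M^2\mathbf s\rangle^2}{\|\mathbf M\mathbf s\|^2}\ge2\langle\mathbf y,\mathbf M^2\mathbf s\rangle-\|\mathbf M\mathbf s\|^2\ge1-\Delta .$$

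Self-adjointness also gives $\langle\mathbf z_\ell,\mathbf z_{\ell+2}\rangle=\sqrt{r_\ell/r_{\ell+1}}$. Therefore

$$\|\mathbf z_{\ell+2}-\mathbf z_\ell\|^2=2\big(1-\sqrt{r_\ell/r_{\ell+1}}\big)\le\log(r_{\ell+1}/r_\ell).$$

The sum over all $\ell\ge1$ telescopes to at most $-\log(1-\Delta)\le2\Delta$. Coupling each node with itself, in $\mathcal S$ and in $\mathcal T$, gives

$$|W_{\ell+2}-W_\ell|\le2\alpha^{-1/2}\|\mathbf z_{\ell+2}-\mathbf z_\ell\|.$$

This proves the first claim. If there are $n$ swings up to depth $L$, Cauchy–Schwarz gives $n\varepsilon\le\sqrt{L/2}\,\sqrt{8\Delta/\alpha}$, which proves the second. $\square$
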